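\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}
\title{Stable and Transferable Spectral Sparsification of Graphs and Hyper-Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two hypergraphs can be spectrally similar and have no hyperedge in common, so a neural network that pools over hyperedges may treat them very differently. We show that one preprocessing map removes this obstacle. For hypergraphs with $n$ nodes and hyperedges of size at most $r$, we construct a deterministic, continuous map that returns an $\eta$-spectral sparsifier with $\tilde O(nr^3/\eta^2)$ hyperedges. Spectrally similar inputs receive sparsifiers that share almost all of their weight, hyperedge by hyperedge. Consequently, every network with bounded Lipschitz messages becomes transferable when it is run on the sparsifier. The construction applies to any sum of positive functions that has a short sketch, and it is new even for graphs. We also prove that a continuous sparsifier needs $\Omega(nr\log(n/r)/\eta^2)$ hyperedges. Thus neither linear-size graph sparsifiers nor rank-independent hypergraph sparsifiers of nearly linear size can be chosen continuously.
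\end{abstract}

\section{Introduction}

A graph neural network (GNN) is usually trained on one graph and used on another. Its theory therefore centers on \emph{stability} under small changes of the edge weights \cite{gama}, and on \emph{transferability} between different graphs that model the same phenomenon \cite{ruiz,levie}. Hayhoe, Riess, Preciado and Ribeiro \cite{hayhoe} proposed to base transferability on \emph{spectral similarity} \cite{st}, which needs no model of how the graphs arose. They carried this proposal to hypergraphs by comparing clique expansions and line graphs, which serve as proxies for the nonlinear hypergraph Laplacian \cite{louis}. A difficulty remains. To compare line graphs one must match the hyperedges of the two hypergraphs, and a pooling layer reads the hyperedges themselves. Yet spectrally similar hypergraphs need not share a single hyperedge.

What is needed is a small representation of a hypergraph that retains its spectral content and changes little when that content changes little. Three lines of work come close. The first uses fixed expansions into graphs \cite{feng,hayhoe}. These depend continuously on the weights but lose information, even when the clique expansion and the line graph are combined \cite{kirkland,larock}. The second is spectral sparsification. Every graph is $\eta$-similar to one with $O(n/\eta^2)$ edges \cite{st,ss,bss}, and every hypergraph of rank $r$ to one with $O(n\log n\log r/\eta^2)$ hyperedges \cite{sy,kkty,lee,jls}; see \cite{lz} for a rank-independent bound. These theorems treat each input separately and do not relate the outputs for different inputs. The third studies algorithms of low sensitivity \cite{vy,ky}. There the algorithms are in general randomized, and the inputs are compared edge by edge, so disjoint graphs are far apart however similar their spectra.

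In this paper we show that sparsification itself can be made stable and transferable. We construct a single continuous map $\Sigma$ that sends a hypergraph to an $\eta$-spectral sparsifier with $\tilde O(nr^3/\eta^2)$ hyperedges.\footnote{Here $\tilde O$ hides powers of the logarithms of $n$, of $1/\eta$, and of a condition number defined in Section~\ref{sec:prelim}.} If two hypergraphs are $\epsilon$-similar, then the weights of their sparsifiers agree except for a fraction $\gamma+\tilde O(\sqrt{r\epsilon/\eta})$, where $\gamma$ is any prescribed constant (Theorem~\ref{thm:main}). We know of no earlier continuous sparsifier with $o(n^2)$ edges, even for graphs. The result comes from a general principle: a family of positive sums that can be sketched with few bits can be sparsified stably with few terms (Theorem~\ref{thm:general}). These are existence theorems, and we do not claim an efficient algorithm.

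The map $\Sigma$ turns spectral similarity into a small perturbation of the weights, and so reduces transferability to stability. We deduce a transferability bound for networks with arbitrary bounded Lipschitz pooling within hyperedges and any number of features (Theorem~\ref{thm:network}). We then show that stability has a price. A continuous sparsifier needs $\Omega(nr\log(n/r)/\eta^2)$ hyperedges (Theorem~\ref{thm:lower}). In particular, the factor $\log n$ that Batson, Spielman and Srivastava \cite{bss} removed from the bound of \cite{ss} returns as soon as continuity is required. Finally, we show that a continuous sparsifier must introduce new hyperedges, that its transferability bound must depend on $n$, and that linear expansions need $(n/r)^{\Omega(\sqrt r)}$ entries to retain the same information.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants. A vector is \emph{$m$-sparse} if it has at most $m$ nonzero entries. Inequalities between vectors or functions are pointwise.

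\subsection{Hyper-graphs and spectral similarity}

Fix the node set $V=\{1,\ldots,n\}$, with $n\ge3$, and a \emph{rank} $2\le r\le n$. Let $X$ be the family of subsets of $V$ with between $2$ and $r$ elements, so $|X|\le n^r$. We identify a hypergraph with its weight vector $w\in\R_+^X$. Its hyperedges are the sets $e$ with $w_e>0$, and graphs are the case $r=2$. The \emph{energy} of a signal $x\in\R^n$ is
\[
Q_w(x)\coloneqq\sum_{e}w_e\,q_e(x),\qquad q_e(x)\coloneqq\max_{i,j\in e}(x_i-x_j)^2 .
\]
The hypergraph Laplacian is the subdifferential of $Q_w/2$. The energy records all cuts, and in particular the degrees $\deg_w(i)=Q_w(\one_i)$.

\begin{definition}[Spectral similarity \cite{st,sy}]
A hypergraph $\tw$ is \emph{$\epsilon$-similar} to $w$ if $(1-\epsilon)Q_w\le Q_{\tw}\le(1+\epsilon)Q_w$.
\end{definition}

For graphs this is the notion used in \cite{hayhoe}, applied to Laplacians. For hypergraphs it compares the nonlinear energies directly.

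\begin{definition}[Condition number]
For $\kappa\ge1$, the class $\cH(n,r,\kappa)$ consists of the nonzero $w\in\R_+^X$ with
\[
Q_w(x)\ge\kappa^{-1}\nrm{w}_1\,q_V(x)\quad\text{for all }x\in\R^n .
\]
\end{definition}

Every connected hypergraph lies in such a class. If it has $m$ hyperedges whose weights are within a factor $W$ of each other, then $\kappa=nmW$ suffices. To see this, join the extreme nodes of $x$ by a shortest path and apply the Cauchy--Schwarz inequality. Our bounds depend on $\kappa$ only through $\log\kappa$.

We use one result on sparsification, due to Lee \cite[Theorem 1.1]{lee} and to Jambulapati, Liu and Sidford \cite{jls}. For every $w\in\R_+^X$ and $0<\epsilon<1$, some $\tw\in\R_+^X$ with
\begin{equation}\label{eq:lee}
O(\epsilon^{-2}\,n\log n\log r)
\end{equation}
hyperedges is $\epsilon$-similar to $w$.

\subsection{Hyper-graph neural networks}

\begin{definition}[Message-passing network]\label{def:network}
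A network with $L$ layers and constant $K\ge1$ maps node features $x^0=x$ to $\Phi(x;w)=x^L$ through
\[
x_i^{l+1}=\frac1{\deg_w(i)}\sum_{e\ni i}w_e\,\phi^l_{i,e}\big((x^l_j)_{j\in e}\big).
\]
The features of each layer lie in an arbitrary normed space. Each message function $\phi^l_{i,e}$ has values of norm at most $1$, and is $K$-Lipschitz for the norm $\max_{j\in e}\nrm{x_j}$.
\end{definition}

A message may pool the features in $e$ by a mean or a maximum, combine the result with the feature of $i$, and apply any bounded Lipschitz map. Clique-expansion layers with random-walk normalization, acting on bounded signals, are a special case. A maximum over the hyperedges at a node is not covered, since it is discontinuous in the weights.

\section{Stable sparsification via metric entropy}\label{sec:general}

The construction uses nothing about hypergraphs except that their energies can be stored compactly, so we present it in general. In this section $X$ is any set with $M\ge3$ elements, and $\Delta$ is the simplex of probability vectors on $X$. Let $f_e:\Omega\to[\theta,1]$, $e\in X$, be functions on an arbitrary set, with $\theta>0$. Put $F_u=\sum_eu_ef_e$ and
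\[
d(u,v)\coloneqq\sup_\Omega\,\lvert\log F_u-\log F_v\rvert,\qquad u,v\in\Delta .
\]
This pseudometric has convex balls and satisfies
\begin{equation}\label{eq:dl1}
d(u,v)\le\nrm{u-v}_1/\theta .
\end{equation}
Let $\cN(\delta)$ be the least number of closed $d$-balls of radius $\delta$ that cover $\Delta$. If every $F_u$ can be recovered within a factor $\ee^{\delta/2}$ from a sketch of $B$ bits, then $\cN(\delta)\le2^B$.

The first step replaces $u$ by a dense vector that depends only on $F_u$. High-entropy models of this kind appear in pseudorandomness \cite{ttv}, and strong convexity is a standard source of stability \cite{be}.

\begin{proposition}\label{prop:entropy}
Let $0<\alpha\le1/4$, and let $p(u)$ maximize the Shannon entropy over $\{p\in\Delta:d(p,u)\le\alpha\}$. Then
\[
\nrm{p(u)-p(v)}_1\le6\sqrt{d(u,v)\log(M)/\alpha}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:entropy}.
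\end{proof}

The second step samples from $p(u)$. A plain sample need not be a sparsifier, since it may miss a light but essential term. However, with overwhelming probability it can be repaired by moving little mass.

\begin{proposition}\label{prop:sample}
Let $0<\delta\le1/16$ and $0<\beta\le1/4$. Let $B\ge1$ satisfy $\cN(\delta)\le\ee^B$, and let $T\ge1+\log_2(1/\theta)$ and $m\ge TB/\beta^2$ be integers. Let $\hat p$ be the empirical distribution of $m$ independent samples from $p\in\Delta$. With probability at least $1-\ee^{-8B}$, there is $v\in\Delta$ with
\[
d(v,p)\le16\delta\quad\text{and}\quad\nrm{v-\hat p}_1\le10\beta .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

The failure probability is small enough for one random seed to serve an entire $\delta$-net. With correlated sampling, neighboring points of the net then receive almost the same sample. We interpolate between the repaired samples and keep the heavy coordinates. This continuously splits an approximation of $u$ into a sparse part and a nonnegative remainder of small mass. Repeating the procedure on the remainder gives the following theorem.

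\begin{theorem}\label{thm:general}
Let $0<\eta,\gamma\le1/2$, and put
\[
T=\Big\lceil\log_2\frac8{\theta\eta}\Big\rceil,\qquad
\delta=\frac{\gamma^2\eta}{4\cdot10^6\,T\log M}.
\]
There is a continuous map $\sigma:\Delta\to\Delta$ such that, for all $u,u'\in\Delta$:
\begin{enumerate}[label=(\roman*)]
\item $\sigma(u)$ has at most $CT^2\gamma^{-2}(1+\log\cN(\delta))$ nonzero entries;
\item $d(\sigma(u),u)\le\eta$;
\item $\nrm{\sigma(u)-\sigma(u')}_1\le\gamma+24\sqrt{d(u,u')\,T\log(M)/\eta}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Theorem~\ref{thm:general} does not assume that sparsifiers exist. A sketch of any form is enough. The closest result we know is that of Cohen, DeVore, Petrova and Wojtaszczyk \cite{cdpw}, who showed that a compact subset of a Hilbert space has a Lipschitz encoding whose dimension is proportional to its metric entropy. Here the error is uniform and multiplicative, and the code must itself be a sparse nonnegative combination of the given functions.

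\section{Stable sparsification of hyper-graphs}

\begin{table*}[t]
\centering
\caption{Representations that retain the energy of a hypergraph with $n$ nodes and rank $r$ within a factor $1\pm\eta$.}
\label{tab:compare}
\begin{tabular}{|l|c|c|}
\hline
Representation & Size & Continuous in the weights\\
\hline
Graph sparsifiers, $r=2$ \cite{bss} & $O(n/\eta^2)$ edges & no\\
\hline
Hypergraph sparsifiers \cite{lee,jls} & $O(n\log n\log r/\eta^2)$ hyperedges & no\\
\hline
Any linear expansion (Proposition~\ref{prop:linear}) & $(n/r)^{\Omega(\sqrt r)}$ entries & yes\\
\hline
The map $\Sigma$ (Theorem~\ref{thm:main}) & $\tilde O(nr^3/\eta^2)$ hyperedges & yes\\
\hline
Any continuous sparsifier (Theorem~\ref{thm:lower}) & $\Omega(nr\log(n/r)/\eta^2)$ hyperedges & yes\\
\hline
\end{tabular}
\end{table*}

The sparsifiers in \eqref{eq:lee} bound the covering numbers of hypergraph energies. Inserting that bound into Theorem~\ref{thm:general} yields our main result, which Table~\ref{tab:compare} compares with other representations.

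\begin{theorem}\label{thm:main}
Let $0<\eta,\gamma\le1/2$, $\kappa\ge1$ and $\Lambda=\log(n\kappa/(\eta\gamma))$. There is a continuous map $\Sigma:\R_+^X\to\R_+^X$, with $\nrm{\Sigma(w)}_1\ge\nrm w_1/2$, that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every $\Sigma(w)$ has at most $Cnr^3\Lambda^9/(\eta^2\gamma^6)$ hyperedges.
\item If $w\in\cH(n,r,\kappa)$, then $\Sigma(w)$ is $\eta$-similar to $w$.
\item If $\tw$ is $\epsilon$-similar to $w$, with $\epsilon\le1/2$, then
\[
\nrm{\Sigma(w)-\Sigma(\tw)}_1\le\Big(\gamma+C\Lambda\sqrt{r\epsilon/\eta}\Big)\nrm w_1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The map is fixed in advance and is correct on all inputs at once. Suppose that two parties hold $\epsilon$-similar hypergraphs with no common hyperedge, where $\epsilon\le c\eta/(r\Lambda^2)$ and $\gamma$ is a small constant. Without communication or randomness, they obtain sparsifiers that agree on $99\%$ of their weight. Likewise, a hypergraph whose weights evolve continuously has a sparsifier that evolves continuously and depends only on the current weights, even if an adversary who knows $\Sigma$ chooses the evolution.

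The map does depend on the labeling of the nodes. This is unavoidable, because a permutation-equivariant sparsifier of the complete graph would be complete. For similarity modulo permutation, one applies $\Sigma$ after aligning the labels.

\section{Transferability of hyper-graph neural networks}

On the union of their supports, $\Sigma(w)$ and $\Sigma(\tw)$ have the same incidence matrix and nearly the same weights. Any architecture that is stable to such changes of the weights is therefore transferable after sparsification. For the networks of Definition~\ref{def:network} the bound is as follows.

\begin{theorem}\label{thm:network}
Let $w,\tw\in\cH(n,r,\kappa)$, where $\tw$ is $\epsilon$-similar to $w$ and $\epsilon\le1/2$. Let $\pi$ be the distribution on $V$ proportional to the degrees of $\Sigma(w)$. For every network $\Phi$ with $L$ layers and constant $K$, and every input $x$,
\begin{multline*}
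\sum_i\pi_i\,\big\lVert\Phi_i(x;\Sigma(w))-\Phi_i(x;\Sigma(\tw))\big\rVert\\
\le2L(Kr)^L\Big(\gamma+C\Lambda\sqrt{r\epsilon/\eta}\Big).
\end{multline*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

Since $\Sigma$ preserves degrees within a factor $1\pm\eta$, the distribution $\pi$ is within a factor $3$ of the degree distribution of $w$. The bound does not depend on the number of features, and the same $\Sigma$ serves all networks. The network is meant to be both trained and deployed on sparsifiers. These retain the energy of every signal, but we do not assert that $\Phi(x;\Sigma(w))$ is close to $\Phi(x;w)$.

Indeed, no bound of this kind holds without preprocessing. A uniformly random graph $G$ and its complement are $o(1)$-similar with high probability. Let $A$ be the adjacency matrix of $G$, and give node $i$ the features $\one_i$ and $(A_{ik})_k$. The message $\max_k\min\{A_{ik},(\one_j)_k\}=A_{ij}$ is $1$-Lipschitz in the maximum norm. With these features, one layer outputs $1$ at every node of $G$ and $0$ at every node of its complement.

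\section{The price of stability}

Theorem~\ref{thm:main} uses more hyperedges than \eqref{eq:lee}, it may use hyperedges that are absent from the input, its bound (iii) depends on $n$, and its map is nonlinear. We show that each of these features is necessary, already for well-conditioned inputs. Let
\[
\cK\coloneqq\{w\in\cH(n,r,4n):\nrm w_1=1\}.
\]

\subsection{The number of hyperedges}

We first bound the dimension of an arbitrary continuous representation, such as the output of a neural encoder. The use of the Borsuk--Ulam theorem for this purpose follows \cite{dhm}.

\begin{proposition}\label{prop:width}
Let $(r/n)^{1/16}\le\eta\le c$, and let $R:\cK\to\R^N$ be continuous with $N\le c\,nr\log(n/r)/\eta^2$. There are $w,\tw\in\cK$ and $x\in[-1,1]^n$ with $R(w)=R(\tw)$ and $|Q_w(x)-Q_{\tw}(x)|>40\eta$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

\begin{theorem}\label{thm:lower}
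Let $(r/n)^{1/16}\le\eta\le c$. Suppose that a map $S$ sends each $w\in\cK$ to a hypergraph on $V$, of any rank, that is $\eta$-similar to $w$ and has at most $c\,nr\log(n/r)/\eta^2$ hyperedges. Then $S$ is discontinuous. More precisely, for some $w\in\cK$,
\[
\limsup_{\tw\to w}\,\nrm{S(\tw)-S(w)}_1\ge\eta .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Continuous graph sparsifiers thus need $\Omega(n\log n/\eta^2)$ edges. For unrestricted rank and a small constant $\eta$, continuous sparsifiers need $\Omega(n^2)$ hyperedges, although $O(n\log^2n)$ suffice without continuity. Since the theorem bounds the size of the jump, it also applies to any map, continuous or not, that satisfies Theorem~\ref{thm:main}(ii) on $\cK$ and (iii) with $\gamma<\eta$.

The upper and lower bounds agree in $n$ and $\eta$ up to logarithmic factors. We leave open the exact power of the logarithm, and the exact power of $r$, which lies between $1$ and $3$. We also do not know whether a map as in Theorem~\ref{thm:main} can be evaluated in polynomial time when $r=2$.

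\subsection{New hyperedges and dependence on size}

The sparsifiers of \cite{ss,bss,lee,jls} only reweight hyperedges of the input. Under that restriction, continuity rules out sparsification altogether.

\begin{proposition}\label{prop:subgraph}
Let $S:\cK\to\R_+^X$ be continuous. Suppose that every $S(w)$ is $\frac13$-similar to $w$ and uses only hyperedges of $w$. Then some $S(w)$ contains every $e\in X$ with $1\notin e$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

Next, the factor $\Lambda$ in Theorem~\ref{thm:main}(iii) cannot be replaced by a quantity independent of $n$, even if the output is allowed to be dense.

\begin{proposition}\label{prop:size}
Let $n=2^k$, and let $S$ be a Borel map that sends each $w\in\cH(n,2,4n)$ to a hypergraph $\frac1{10}$-similar to $w$. There are $w,\tw\in\cH(n,2,4n)$ of total weight at most $1$ such that $\tw$ is $k^{-1/2}$-similar to $w$ and $\nrm{S(w)-S(\tw)}_1\ge1/140$.
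\end{proposition}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

\subsection{Linear expansions}

Degrees, weighted clique expansions and weighted skeleta of the associated simplicial complex are all linear functions of $w$. The following consequence of Sherstov's pattern matrix theorem \cite{sherstov} limits every such representation, and hence everything computed from one.

\begin{proposition}\label{prop:linear}
Let $n\ge4r$, and let $R:\R^X\to\R^N$ be linear with $49(N+1)<\lfloor n/(2r)\rfloor^{c\sqrt r}$. There are $w,\tw\in\cK$ with $R(w)=R(\tw)$ such that $\tw$ is not $\frac1{12}$-similar to $w$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:other}.
\end{proof}

In contrast, an $m$-sparse vector is determined by its product with a Vandermonde matrix with $2m$ rows. Theorem~\ref{thm:main} therefore gives $\tilde O(nr^3/\eta^2)$ continuous nonlinear features that determine the energy within a factor $1\pm\eta$.

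\appendix

\subsection{Stability of the maximum-entropy model}\label{app:entropy}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
The maximizer exists and is unique, since the entropy $\Ent$ is strictly concave and the ball is compact and convex. Put $\epsilon=d(u,v)$ and $t=2\epsilon/\alpha$. If $t>1$, the claimed bound exceeds $2$ and there is nothing to prove. Otherwise let
\[
p'=(1-t)\,p(u)+t\,v .
\]
We claim that $d(p',v)\le\alpha$. Since $d(p(u),v)\le\alpha+\epsilon\le3/8$,
\begin{align*}
F_{p'}/F_v&\ge(1-t)\ee^{-\alpha-\epsilon}+t\ge\ee^{-(1-t)(\alpha+\epsilon)}\ge\ee^{-\alpha},\\
F_{p'}/F_v&\le(1-t)\ee^{\alpha+\epsilon}+t\le\ee^{\alpha+\epsilon}-2\epsilon\le\ee^{\alpha}.
\end{align*}
This proves the claim. By concavity and $0\le\Ent\le\log M$,
\[
\Ent p(v)\ge\Ent p'\ge\Ent p(u)-t\log M .
\]
Exchanging $u$ and $v$ gives $\Ent p(u)\ge\Ent p(v)-t\log M$. Hence $\Ent p(v)-\Ent p'\le2t\log M$.

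By Pinsker's inequality, $\Ent$ is $1$-strongly concave on $\Delta$ for the $\ell_1$ norm. Since $p(v)$ maximizes it over a convex set containing $p'$, we get $\frac12\nrm{p'-p(v)}_1^2\le2t\log M$. Therefore
\[
\nrm{p(u)-p(v)}_1\le2t+2\sqrt{t\log M}\le4\sqrt{t\log M},
\]
and $4\sqrt2<6$.
\end{proof}

\subsection{Repairing a random sample}\label{app:sample}

The proof alternates pigeonholing with the density-restoring procedure of communication complexity \cite{gpw}.

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
For $I\subseteq\{1,\ldots,m\}$, consider sequences $z=(z_i)_{i\in I}$ in the support of $p$, with the product measure $\Prob$. Put $b(z)=\frac1m\sum_{i\in I}\one_{z_i}$. For $j=0,\ldots,T$ we construct an index set $I_j$ and a set $A_j$ of sequences indexed by $I_j$, with
\begin{equation}\label{eq:mass}
\Prob(A_j)\ge\exp\big(-jB+\beta(m-|I_j|)\big).
\end{equation}
As probabilities are at most $1$, this forces $m-|I_j|\le TB/\beta\le\beta m$. The same holds at the intermediate stages below, so the index set is never empty. Let $K_j$ be the least constant with $F_{b(z)}\le K_jF_p$ for all $z\in A_j$. We start with all indices and all sequences, so $K_0\le1/\theta$.

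\emph{Pigeonholing.} Given $A_{j-1}$, cover $\Delta$ by at most $\ee^B$ balls of radius $\delta$. Keep those $z$ for which $b(z)/\nrm{b(z)}_1$ lies in the most probable ball. This divides the probability by at most $\ee^B$. All vectors $b(z)$ have the same mass, so any two remaining sequences satisfy $F_{b(z')}\ge\ee^{-2\delta}F_{b(z)}$. Hence
\begin{equation}\label{eq:pair}
|F_{b(z)}-F_{b(z')}|\le2\delta K_{j-1}F_p .
\end{equation}

\emph{Restoring density.} Let $A$ be the current set. While some index $i$ and some $e\in X$ satisfy $\Prob(z_i=e\mid A)>\ee^\beta p_e$, keep only the sequences with $z_i=e$ and delete the index $i$. Each such step multiplies the probability by $\Prob(z_i=e\mid A)/p_e>\ee^\beta$, which maintains \eqref{eq:mass}. It also subtracts the same vector from every $b(z)$, which maintains \eqref{eq:pair}. Let $A_j$ and $I_j$ be the sets at termination.

The mean $\bar b_j=\E[b(z)\mid A_j]$ now satisfies $\bar b_j\le\ee^\beta p$. Averaging \eqref{eq:pair} over $z'$ gives
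\begin{equation}\label{eq:mean}
|F_{b(z)}-F_{\bar b_j}|\le2\delta K_{j-1}F_p\qquad(z\in A_j).
\end{equation}
Thus $K_j\le\ee^\beta+K_{j-1}/2$, and so $K_{T-1}\le2\ee^\beta+2^{1-T}/\theta\le4$.

\emph{The repair.} For $z\in A_T$ define
\[
v(z)=p+\ee^{-\beta}\big(b(z)-\bar b_T\big).
\]
Its entries sum to $1$, and $v(z)\ge\ee^{-\beta}b(z)\ge0$. By \eqref{eq:mean}, $|F_{v(z)}-F_p|\le8\delta F_p$, so $d(v(z),p)\le16\delta$.

Let $D$ be the Hamming distance from the sample, restricted to $I_T$, to the set $A_T$. By McDiarmid's inequality \cite{mcdiarmid}, each of the events $D\ge\E D+t$ and $D\le\E D-t$ has probability at most $\ee^{-2t^2/m}$. Since $\Prob(D=0)\ge\ee^{-TB}$, we have $\E D\le\sqrt{mTB/2}\le\beta m$. Consequently,
\[
\Prob(D>3\beta m)\le\ee^{-8\beta^2m}\le\ee^{-8B}.
\]
If $D\le3\beta m$, some $z\in A_T$ agrees with the sample in at least $(1-4\beta)m$ places. Then $v(z)$ and $\hat p$ dominate a common nonnegative vector of mass at least $\ee^{-\beta}(1-4\beta)\ge1-5\beta$. Hence $\nrm{v(z)-\hat p}_1\le10\beta$.
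\end{proof}

\subsection{The general sparsification theorem}\label{app:general}

We need soft thresholding, a classical device for nonlinear widths \cite{stesin}. For a nonnegative vector $v$, let $t(v)$ be its $(2m+1)$-th largest entry, or $0$ if it has at most $2m$ entries. Put $\tau_m(v)=(v-t(v))_+$, entry by entry.

\begin{lemma}\label{lem:threshold}
The map $\tau_m$ is continuous, $\tau_m(v)$ is $2m$-sparse, and $0\le\tau_m(v)\le v$. For every $m$-sparse vector $s$,
\[
\nrm{v-\tau_m(v)}_1\le2\nrm{v-s}_1 .
\]
\end{lemma}
\begin{proof}
Only the last claim needs an argument. Outside the support of $s$, the vector $v$ has mass at most $\nrm{v-s}_1$. If $t(v)>0$, at least $m+1$ entries there are at least $t(v)$. So $m\,t(v)\le\nrm{v-s}_1$. Now sum $v-\tau_m(v)=\min\{v,t(v)\}$ separately on and off the support of $s$.
\end{proof}

We also use correlated sampling \cite{kt,holenstein}, a standard tool for replicable algorithms \cite{bun}. Draw independent uniform pairs $(e_j,t_j)\in X\times[0,1]$. For $p\in\Delta$, let $Z(p)$ be the first $e_j$ with $t_j<p_{e_j}$. Then $Z(p)$ has law $p$. By considering the first pair accepted for either $p$ or $p'$, we see that $\Prob(Z(p)\ne Z(p'))\le\nrm{p-p'}_1$.

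\begin{proof}[Proof of Theorem~\ref{thm:general}]
Put $\alpha=\eta/(4T)$ and $\beta=\gamma/1000$, so that $\delta=\beta^2\alpha/\log M$. Let $N=\cN(\delta)$, $B=1+\log N$ and $m=\lceil TB/\beta^2\rceil$. Choose a $\delta$-net $u_1,\ldots,u_N$ of $\Delta$, and let $p_k=p(u_k)$ be as in Proposition~\ref{prop:entropy}.

\emph{Step 1: one seed for the whole net.} Run correlated sampling $m$ times independently, and let $\hat p_k$ be the resulting empirical distribution for $p_k$. By Hoeffding's inequality, the fraction of runs with $Z(p_k)\ne Z(p_l)$ exceeds $\nrm{p_k-p_l}_1+2\beta$ with probability at most $\ee^{-8\beta^2m}\le\ee^{-8B}$. Apply also Proposition~\ref{prop:sample} to each $p_k$. Since $(N^2+N)\ee^{-8B}<1$, we can fix $m$-sparse vectors $\hat p_k$ and vectors $v_k\in\Delta$ such that, for all $k$ and $l$,
\begin{gather*}
d(v_k,p_k)\le16\delta,\qquad\nrm{v_k-\hat p_k}_1\le10\beta,\\
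\nrm{\hat p_k-\hat p_l}_1\le2\nrm{p_k-p_l}_1+4\beta .
\end{gather*}

\emph{Step 2: interpolation.} Call $k$ \emph{active} at $u$ if $d(u,u_k)<2\delta$. Let $v(u)$ be the average of the $v_k$ with weights proportional to $(2\delta-d(u,u_k))_+$. By \eqref{eq:dl1} this is a continuous map from $\Delta$ to $\Delta$. An active $k$ has $d(v_k,u)\le\alpha+18\delta\le2\alpha$. Since balls are convex,
\begin{equation}\label{eq:round}
d(v(u),u)\le2\alpha .
\end{equation}
Write $\omega=\sqrt{d(u,u')\log(M)/\alpha}$. If $k$ is active at $u$ and $l$ is active at $u'$, then $d(u_k,u_l)\le d(u,u')+4\delta$. Proposition~\ref{prop:entropy} gives $\nrm{p_k-p_l}_1\le6\omega+12\beta$, and Step~1 gives
\begin{equation}\label{eq:active}
\nrm{v_k-v_l}_1\le48\beta+12\omega .
\end{equation}
By averaging, the same bound holds for $\nrm{v(u)-v(u')}_1$. The case $u'=u$ of \eqref{eq:active} shows that $\nrm{v(u)-\hat p_k}_1\le58\beta$ for every $k$ active at $u$.

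\emph{Step 3: a sparse part and a remainder.} Define
\[
s(u)=\tau_m(v(u)),\qquad a(u)=v(u)-s(u),
\]
and extend both maps to $\R_+^X$ by positive homogeneity. They are continuous and nonnegative, their masses add up to $\nrm u_1$, and $s(u)$ is $2m$-sparse. By Lemma~\ref{lem:threshold} and \eqref{eq:round},
\begin{gather}
\nrm{a(u)}_1\le116\beta\nrm u_1\le\nrm u_1/2,\label{eq:half}\\
\ee^{-2\alpha}F_u\le F_{s(u)}+F_{a(u)}\le\ee^{2\alpha}F_u .\label{eq:split}
\end{gather}

\emph{Step 4: iteration.} For $u\in\Delta$, put $u^0=u$ and $u^{j+1}=a(u^j)$. Let $\sigma(u)$ be $\sum_{j<T}s(u^j)$, rescaled to have mass $1$. The sum has mass between $1/2$ and $1$, so $\sigma$ is continuous. Its values are $2mT$-sparse, which proves (i).

The vectors $y^j=u^j+\sum_{i<j}s(u^i)$ lie in $\Delta$. All their terms are nonnegative, so \eqref{eq:split} gives $d(y^j,y^{j+1})\le2\alpha$. Thus $d(u,y^T)\le\eta/2$. By \eqref{eq:half},
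\[
\nrm{\sigma(u)-y^T}_1\le2\nrm{u^T}_1\le2^{1-T}\le\theta\eta/4 .
\]
Together with \eqref{eq:dl1}, this proves (ii).

Finally, $\sigma(u)$ and $v(u)$ both dominate $s(u)$, so $\nrm{\sigma(u)-v(u)}_1\le232\beta$. Hence $\nrm{\sigma(u)-\sigma(u')}_1\le512\beta+12\omega$, which proves (iii).
\end{proof}

\subsection{Sparsification of hyper-graphs}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We normalize weights by a quantity that the energy determines. The mean of $q_e$ over $\{0,1\}^n$ is $c_e=1-2^{1-|e|}\in[\frac12,1)$. So the mean of $Q_w$ is $\mu(w)=\sum_ec_ew_e$, and $\nrm w_1/2\le\mu(w)\le\nrm w_1$. For $w\ne0$ define $u(w)\in\Delta$ by $u(w)_e=c_ew_e/\mu(w)$. Every point of $\Delta$ has this form.

On $\Omega=\{x:q_V(x)=1\}$ let
\[
f_e=\tfrac13\big(q_e/c_e+1/\kappa\big).
\]
These functions take values in $[\theta,1]$ with $\theta=1/(3\kappa)$, and
\begin{equation}\label{eq:FQ}
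3F_{u(w)}=Q_w/\mu(w)+1/\kappa .
\end{equation}
If $\tw$ is $\epsilon$-similar to $w$ and $\epsilon\le1/2$, then $|\mu(\tw)-\mu(w)|\le\epsilon\mu(w)$. Therefore
\begin{equation}\label{eq:simd}
d(u(w),u(\tw))\le\log\frac{1+\epsilon}{1-\epsilon}\le3\epsilon .
\end{equation}

Apply Theorem~\ref{thm:general} with $\eta/4$ and $\gamma/2$. Then $T=O(\Lambda)$, $\log M\le r\Lambda$ and $1/\delta=O(r\Lambda^2/(\gamma^2\eta))$. Define $\Sigma(0)=0$ and
\[
\Sigma(w)_e=\mu(w)\,\sigma(u(w))_e/c_e .
\]
This map is continuous, and it satisfies $\mu(\Sigma(w))=\mu(w)$ and $u(\Sigma(w))=\sigma(u(w))$. In particular, $\nrm{\Sigma(w)}_1\ge\nrm w_1/2$.

\emph{Proof of (i).} By \eqref{eq:lee} with $\epsilon=\delta/6$, and by \eqref{eq:simd}, every point of $\Delta$ is within $d$-distance $\delta/2$ of an $s$-sparse point, where
\[
s=O(n\Lambda^2/\delta^2)=O\big(nr^2\Lambda^6/(\gamma^4\eta^2)\big).
\]
Let $P=\lceil2s/(\theta\delta)\rceil$. Round the nonzero entries up or down to multiples of $1/P$, keeping their sum equal to $1$. By \eqref{eq:dl1} this costs at most another $\delta/2$. Hence
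\[
\log\cN(\delta)\le s\log(M(P+1))=O(sr\Lambda),
\]
and Theorem~\ref{thm:general}(i) gives the claim.

\emph{Proof of (ii).} If $w\in\cH(n,r,\kappa)$, then $\mu(w)/\kappa\le Q_w$ on $\Omega$. By \eqref{eq:FQ} we have, on $\Omega$,
\[
|Q_{\Sigma(w)}-Q_w|\le(\ee^{\eta/4}-1)\big(Q_w+\mu(w)/\kappa\big)\le\eta\,Q_w .
\]
Every nonconstant signal is a multiple of one in $\Omega$, and constant signals have zero energy.

\emph{Proof of (iii).} Since $c_e\ge1/2$,
\[
\nrm{\Sigma(w)-\Sigma(\tw)}_1\le2\mu(w)\big(\nrm{\sigma(u(w))-\sigma(u(\tw))}_1+\epsilon\big).
\]
Now use \eqref{eq:simd}, Theorem~\ref{thm:general}(iii) and $T\log M=O(r\Lambda^2)$.
\end{proof}

\subsection{Transferability of networks}\label{app:network}

\begin{proof}[Proof of Theorem~\ref{thm:network}]
Let $v=\Sigma(w)$ and $\tilde v=\Sigma(\tw)$. Their degrees $D_i$ and $\tilde D_i$ are positive by Theorem~\ref{thm:main}(ii), and
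\[
\sum_{e\ni i}\Big|\frac{v_e}{D_i}-\frac{\tilde v_e}{\tilde D_i}\Big|\le\frac2{D_i}\sum_{e\ni i}|v_e-\tilde v_e| .
\]
Let $\varepsilon_i^l$ be the norm of the difference of the two features at node $i$ in layer $l$. Changing first the features and then the weights gives
\[
D_i\,\varepsilon_i^{l+1}\le K\sum_{e\ni i}v_e\sum_{j\in e}\varepsilon_j^l+2\sum_{e\ni i}|v_e-\tilde v_e| .
\]
Sum over $i$, and use $|e|\le r$ and $\sum_iD_i\ge2\nrm v_1$. The mean errors $E_l=\sum_i\pi_i\varepsilon_i^l$ then satisfy $E_0=0$ and
\[
E_{l+1}\le KrE_l+r\nrm{v-\tilde v}_1/\nrm v_1 .
\]
Thus $E_L\le L(Kr)^L\nrm{v-\tilde v}_1/\nrm v_1$. Conclude with Theorem~\ref{thm:main}(iii) and $\nrm v_1\ge\nrm w_1/2$.
\end{proof}

\subsection{The lower bound on size}\label{app:lower}

Let $U$ be the complete graph with equal weights and total weight $1$. Then $Q_U(x)=\frac2{n-1}\sum_i(x_i-\bar x)^2\ge q_V(x)/n$, where $\bar x$ is the mean of $x$. So $\frac12U+\frac12u\in\cK$ for every probability vector $u$ on $X$.

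\begin{proof}[Proof of Proposition~\ref{prop:width}]
For small $c$, the hypothesis makes $n/r$ and $1/\eta$ as large as we need. Put
\[
h=\lfloor(200\eta)^{-2}\rfloor,\quad \ell=\lfloor\tfrac13\log_2(n/r)\rfloor,\quad k=h\ell,
\]
and $a=(3h)^{-1/2}>115\eta$.

\emph{Step 1: a small code.} Take a field of characteristic two with between $h$ and $2h$ elements. Evaluate a random polynomial of degree at most three at $h$ distinct points, and apply a balanced map to $\{\pm1\}$. This gives a $4$-wise independent uniform vector $\xi\in\{\pm1\}^h$ with at most $16h^4\le\sqrt{n/r}$ possible values. Let $G\subseteq\{\pm1\}^k$ consist of all vectors $(s_1\xi,\ldots,s_\ell\xi)$ with signs $s_j$. Then $G=-G$ and $|G|\le(n/r)^{5/6}\le n/(2r)$.

For $z\in\R^h$ we have $\E\langle z,\xi\rangle^2=\nrm z_2^2$ and $\E\langle z,\xi\rangle^4\le3\nrm z_2^4$. H\"older's inequality gives $\E|\langle z,\xi\rangle|\ge\nrm z_2/\sqrt3\ge a\nrm z_1$. Summing over the $\ell$ parts of a vector $y\in\R^k$, we obtain
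\[
\max_{g\in G}\,\langle y,g\rangle\ge a\nrm y_1 .
\]
Let $\pi_y$ be the distribution on $G$ proportional to $\exp(t\langle y,g\rangle)$, where $t=4\log|G|/(ak)$, and let $\nu(y)\in\R^k$ be its mean. Then $\pi_y$ is continuous in $y$ and $\nu(-y)=-\nu(y)$. The logarithm of the normalizing constant equals $t\langle y,\nu(y)\rangle+\Ent\pi_y$, and it is at least $t\max_g\langle y,g\rangle$. Hence
\begin{equation}\label{eq:gibbs}
\langle y,\nu(y)\rangle\ge a\nrm y_1-ak/4 .
\end{equation}

\emph{Step 2: a cube of hypergraphs.} Choose disjoint copies $G_1,\ldots,G_{r-1}$ of $G$ in $V$. The set $A$ of remaining nodes has at least $n/2$ elements. Let $D=|A|(r-1)k$. Write $y\in[-1,1]^D$ as a family of vectors $y_{ij}\in[-1,1]^k$, with $i\in A$ and $1\le j<r$. Draw $i\in A$ uniformly, and then draw $g^j\in G_j$ from $\pi_{y_{ij}}$, independently for each $j$. Let $u^y$ be the law of the hyperedge $\{i,g^1,\ldots,g^{r-1}\}$, and put $w^y=\frac12U+\frac12u^y\in\cK$.

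\emph{Step 3: a sphere in the cube.} Since $D=\Omega(nr\log(n/r)/\eta^2)$, we have $N\le D/2$ for small $c$. Evaluate the real polynomials of degree at most $N$ at $D$ distinct points. This gives a subspace of $\R^D$ of dimension $N+1$ whose nonzero vectors have at least $D/2$ nonzero entries. By compactness, the $\lceil D/2\rceil$-th largest absolute entry is bounded away from zero on its unit sphere. Multiply by a large constant and clip each entry to $[-1,1]$. The result is an odd continuous map from the $N$-sphere to $\{y\in[-1,1]^D:\nrm y_1\ge D/2\}$. By the Borsuk--Ulam theorem, some such $y$ has $R(w^y)=R(w^{-y})$.

\emph{Step 4: a distinguishing signal.} By \eqref{eq:gibbs},
\[
\sum_{i,j}\nrm{\nu(y_{ij})}_1\ge\sum_{i,j}\langle y_{ij},\nu(y_{ij})\rangle\ge aD/4 .
\]
So there are a block $j$ and a coordinate $s\le k$ for which the average of $|\nu_s(y_{ij})|$ over $i\in A$ is at least $a/4$. Let $x_i\in\{\pm1\}$ be the sign of $\nu_s(y_{ij})$ for $i\in A$. Let $x_g=g_s$ for $g\in G_j$, and let $x$ vanish elsewhere.

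On $e=\{i,g^1,\ldots,g^{r-1}\}$, the value $q_e(x)$ is $2-2x_ig^j_s$ if $r=2$, and $\frac52-\frac32x_ig^j_s$ if $r\ge3$. The mean of $x_ig^j_s$ is at least $a/4$ under $u^y$, and at most $-a/4$ under $u^{-y}$. Therefore
\[
Q_{w^{-y}}(x)-Q_{w^y}(x)\ge\tfrac12\cdot\tfrac32\cdot\tfrac a2>40\eta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m$ be the largest number of hyperedges in an output of $S$, and suppose that the conclusion fails. Then each $w\in\cK$ has a neighborhood on which $S$ stays within $\eta$ of $S(w)$ in $\ell_1$. A partition of unity on the compact set $\cK$ gives a continuous nonnegative map $\bar S$ that is everywhere within $\eta$ of $S$. By Lemma~\ref{lem:threshold}, the map $\tau_m\circ\bar S$ is continuous, $2m$-sparse, and within $3\eta$ of $S$.

Compose this map with a Vandermonde matrix with $4m$ rows, which is injective on $2m$-sparse vectors. We obtain a continuous $R:\cK\to\R^{4m}$ such that $R(w)=R(\tw)$ implies $\nrm{S(w)-S(\tw)}_1\le6\eta$. Since $q_e\le4$ on $[-1,1]^n$, such a pair satisfies $|Q_w-Q_{\tw}|\le4(\eta+6\eta+\eta)=32\eta$ on that cube. For small $c$ this contradicts Proposition~\ref{prop:width}.
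\end{proof}

\subsection{The remaining obstructions}\label{app:other}

\begin{proof}[Proof of Proposition~\ref{prop:subgraph}]
Let $w^\star$ be the star centered at node $1$, with equal weights and total weight $1$. Then $Q_{w^\star}\ge q_V/(2n)$. Let $X'=\{e\in X:1\notin e\}$. For each probability vector $u$ on $X'$, the hypergraph $w(u)=\frac12w^\star+\frac12u$ lies in $\cK$.

In $w(u)$, node $1$ has degree $1/2$ and the other degrees sum to at least $3/2$. In $S(w(u))$ these quantities are at most $2/3$ and at least $1$, respectively. They would be equal if $S(w(u))$ were supported on the star. So $S(w(u))$ contains some $e\in X'$, and by hypothesis $u_e>0$. Thus each face of the simplex on $X'$ is covered by the open sets $\{u:S(w(u))_e>0\}$ indexed by its vertices $e$. By the Knaster--Kuratowski--Mazurkiewicz lemma for open sets, all these sets have a common point.
\end{proof}

The next proof uses the Fourier argument for the metric cotype of Hilbert space \cite{mn}.

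\begin{proof}[Proof of Proposition~\ref{prop:size}]
Identify $V$ with $\{\pm1\}^k$. For $\varphi$ in the torus $(\R/2\pi\mathbb Z)^k$, put $\rho_a=\frac12\cos\varphi_a$. Let $w^\varphi$ give the pair $\{y,z\}$ the weight $2n^{-2}\prod_a(1+\rho_ay_az_a)$. The total weight is at most $1$. In terms of normalized Walsh coefficients,
\[
Q_{w^\varphi}(x)=2\sum_{J\ne\emptyset}\Big(1-\prod_{a\in J}\rho_a\Big)\hat x(J)^2 .
\]
Each bracket is at least $1/2$. So the energy is at least the variance of $x$, which is at least $q_V(x)/(2n)$, and $w^\varphi\in\cH(n,2,4n)$. Each bracket is also $1$-Lipschitz in $\rho$ for the maximum norm, because $|J|2^{1-|J|}\le1$. Hence $w^{\varphi+\zeta}$ is $\epsilon$-similar to $w^\varphi$ whenever $\nrm\zeta_\infty\le\epsilon\coloneqq k^{-1/2}$.

Let $H(\varphi)$ be the indicator function of $\{(e,t):0\le t\le S(w^\varphi)_e\}$, regarded as an element of $L^2$. Then $H$ is bounded and
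\[
\nrm{H(\varphi)-H(\varphi')}^2=\nrm{S(w^\varphi)-S(w^{\varphi'})}_1 .
\]
The $0$--$1$ signal $x_z=(1+z_a)/2$ has energy $(1-\rho_a)/2$. Adding $\pi$ to $\varphi_a$ negates $\rho_a$, so it moves $S(w^\varphi)$ by at least $|\rho_a|-\frac1{10}$ in $\ell_1$. The mean of this bound over the torus is $\frac1\pi-\frac1{10}>\frac15$. By Parseval's identity, $4\sum_{\xi_a\text{ odd}}\nrm{\hat H(\xi)}^2\ge\frac15$ for each $a$. Writing $|\xi|$ for the number of nonzero entries of $\xi\in\mathbb Z^k$, we get
\[
\sum_\xi|\xi|\,\nrm{\hat H(\xi)}^2\ge k/20 .
\]
Let $\varphi$ be uniform on the torus and $\zeta$ uniform on $[-\epsilon,\epsilon]^k$. We have $|\sin t|/|t|\le1-\epsilon^2/7$ for $|t|\ge\epsilon$, so
\[
1-\E\cos\langle\xi,\zeta\rangle\ge1-\Big(1-\frac1{7k}\Big)^{|\xi|}\ge\frac{|\xi|}{14k}.
\]
Parseval's identity now gives $\E\nrm{H(\varphi+\zeta)-H(\varphi)}^2\ge\frac2{14k}\cdot\frac k{20}=\frac1{140}$. Some pair $(\varphi,\zeta)$ attains at least this value.
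\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Put $t=r-1$ and $b=\lfloor n/(2r)\rfloor\ge2$. Consider the matrix with rows $z\in\{0,1\}^{t\times b}$, columns $(j,s)\in\{1,\ldots,b\}^t\times\{0,1\}^t$, and entries $\bigvee_{l\le t}(z_{l,j_l}\oplus s_l)$. Its $\pm1$ version is the pattern matrix of the OR function. By \cite[Theorem 1.4]{sherstov}, with parameters $1/3$ and $1/6$, every real matrix entrywise within $1/6$ of the $\pm1$ version has rank at least $b^{D}/49$. Here $D$ is the $\frac13$-approximate degree of OR on $t$ bits, and $D\ge c\sqrt r$ by \cite{ns}.

Choose a node $o$ and $2tb$ further nodes, labeled $(l,j,s)$ with $l\le t$, $j\le b$ and $s\in\{0,1\}$. A column defines the hyperedge $\{o\}\cup\{(l,j_l,s_l):l\le t\}$. A row defines the signal $x$ with $x_{(l,j,s)}=z_{l,j}\oplus s$ and zeros elsewhere. The $0$--$1$ matrix above is then $(q_e(x))_{x,e}$.

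Let $W$ be the space of functions on these hyperedges spanned by the constant function and the $N$ rows of $R$. By the rank bound, some row $e\mapsto q_e(x)$ has uniform distance more than $1/12$ from $W$. By duality there is a vector $\psi$ orthogonal to $W$ with $\nrm\psi_1=1$ and $\sum_e\psi_eq_e(x)>1/12$. Its positive and negative parts each have mass $1/2$. So $w=\frac12U+\psi_+$ and $\tw=\frac12U+\psi_-$ lie in $\cK$, and $R(w)=R(\tw)$. Finally, $Q_w(x)-Q_{\tw}(x)>1/12$ while $Q_w(x)\le1$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{bss} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6), 2012.
\bibitem{be} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{J. Mach. Learn. Res.}, 2, 2002.
\bibitem{bun} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
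\bibitem{cdpw} A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk. Optimal stable nonlinear approximation. \emph{Found. Comput. Math.}, 22, 2022.
\bibitem{dhm} R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Math.}, 63, 1989.
\bibitem{feng} Y.~Feng, H.~You, Z.~Zhang, R.~Ji, and Y.~Gao. Hypergraph neural networks. In \emph{AAAI}, 2019.
\bibitem{gama} F.~Gama, J.~Bruna, and A.~Ribeiro. Stability properties of graph neural networks. \emph{IEEE Trans. Signal Process.}, 68, 2020.
\bibitem{gpw} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. In \emph{FOCS}, 2017.
\bibitem{hayhoe} M.~Hayhoe, H.~Riess, V.~M. Preciado, and A.~Ribeiro. Stable and transferable hyper-graph neural networks. arXiv:2211.06513, 2022.
\bibitem{holenstein} T.~Holenstein. Parallel repetition: Simplification and the no-signaling case. \emph{Theory Comput.}, 5, 2009.
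\bibitem{jls} A.~Jambulapati, Y.~P. Liu, and A.~Sidford. Chaining, group leverage score overestimates, and fast spectral hypergraph sparsification. In \emph{STOC}, 2023.
\bibitem{kkty} M.~Kapralov, R.~Krauthgamer, J.~Tardos, and Y.~Yoshida. Spectral hypergraph sparsifiers of nearly linear size. In \emph{FOCS}, 2021.
\bibitem{kirkland} S.~Kirkland. Two-mode networks exhibiting data loss. \emph{J. Complex Netw.}, 6(2), 2018.
\bibitem{kt} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{J. ACM}, 49(5), 2002.
\bibitem{ky} S.~Kumabe and Y.~Yoshida. Lipschitz continuous algorithms for graph problems. In \emph{FOCS}, 2023.
\bibitem{larock} T.~LaRock and R.~Lambiotte. Exploring the non-uniqueness of node co-occurrence matrices of hypergraphs. arXiv:2506.01479, 2025.
\bibitem{lee} J.~R. Lee. Spectral hypergraph sparsification via chaining. In \emph{STOC}, 2023. arXiv:2209.04539.
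\bibitem{levie} R.~Levie, W.~Huang, L.~Bucci, M.~Bronstein, and G.~Kutyniok. Transferability of spectral graph convolutional neural networks. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem{lz} C.~Liu and Y.~Zhang. Rank-independent spectral hypergraph sparsification via global-dictionary chaining. arXiv:2607.09074, 2026.
\bibitem{louis} A.~Louis. Hypergraph Markov operators, eigenvalues and approximation algorithms. In \emph{STOC}, 2015.
\bibitem{mcdiarmid} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{mn} M.~Mendel and A.~Naor. Metric cotype. \emph{Ann. of Math.}, 168, 2008.
\bibitem{ns} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity}, 4, 1994.
\bibitem{ruiz} L.~Ruiz, L.~F.~O. Chamon, and A.~Ribeiro. Graphon neural networks and the transferability of graph neural networks. In \emph{NeurIPS}, 2020.
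\bibitem{sherstov} A.~A. Sherstov. The pattern matrix method. \emph{SIAM J. Comput.}, 40(6), 2011. arXiv:0906.4291.
\bibitem{sy} T.~Soma and Y.~Yoshida. Spectral sparsification of hypergraphs. In \emph{SODA}, 2019.
\bibitem{ss} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40(6), 2011.
\bibitem{st} D.~A. Spielman and S.-H. Teng. Spectral sparsification of graphs. \emph{SIAM J. Comput.}, 40(4), 2011.
\bibitem{stesin} M.~I. Stesin. Aleksandrov diameters of finite-dimensional sets and classes of smooth functions. \emph{Dokl. Akad. Nauk SSSR}, 220, 1975.
\bibitem{ttv} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \emph{CCC}, 2009.
\bibitem{vy} N.~Varma and Y.~Yoshida. Average sensitivity of graph algorithms. In \emph{SODA}, 2021.
\end{thebibliography}

\end{document}
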